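# Sparse Covariance Estimation with an Active Eigenvalue Constraint: Sharp Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The EC2 estimator adds an eigenvalue constraint to soft-thresholding. Its spectral norm optimality is known only in the regime where the constraint has no effect. We determine what happens when the constraint is active, for variables that lie on a $D$-dimensional lattice and have correlations of bounded range. With $d\ge n$ variables and $n$ observations, the worst-case rate is $(\log d/n)^{3/8}$ for $D=1$, and $(\log d/n)^{1/4}$ up to a logarithm for $D=2$. For $D=3$ the estimator is uniformly consistent if and only if $d^{2/3}\log d/n\to0$, and for $D\ge4$ it is never uniformly consistent. Soft-thresholding attains $(\log d/n)^{1/2}$ in all these cases.

**Keywords and phrases:** correlation matrix estimation, eigenvalue constraint, banded matrices, spatial data, localization.

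## 1. Introduction

We consider estimating a sparse $d\times d$ correlation matrix $\Sigma^*$ from $n$ independent observations, under the requirement that the estimate have smallest eigenvalue at least $\tau$. Our interest is in what this requirement costs when it changes the estimate.

Thresholding at a level $\lambda\asymp\sqrt{\log d/n}$ is rate optimal in spectral norm over sparse classes (Bickel and Levina, 2008; Rothman et al., 2009; Cai and Zhou, 2012), but it need not preserve positive definiteness (Guillot and Rajaratnam, 2015). Xue et al. (2012) and Liu et al. (2014) therefore added an eigenvalue constraint to the convex program that defines soft-thresholding; see also Cui et al. (2016). The correlation version of Liu et al. is called EC2.

Liu et al. prove spectral norm optimality by showing that EC2 coincides with soft-thresholding when the margin $\Lambda_{\min}(\Sigma^*)-\tau$ exceeds the thresholding error. Later work on related estimators handles the constraint in the same way (Bien, 2019; Kim and Gaynanova, 2025). This leaves out the case for which the constraint was introduced. In the banded simulations of Liu et al., for example, none of the soft-thresholded estimates is positive definite. Without a margin, the only guarantee we know of comes from the Frobenius norm. For bounded bandwidth it gives $\sqrt{d\log d/n}$, which does not tend to zero when $d\ge n$.

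An active constraint couples the entries of the estimate, so we ask how far its effect travels. Can small biases in many places combine into a large error in one direction? We study this for variables on a $D$-dimensional lattice, such as a time series, an image or a volume. Although EC2 never uses the positions of the variables, the answer depends on $D$. For a sufficiently large fixed correlation range and $d\ge n$, the worst-case spectral risk $\mathcal R$ satisfies

$$
\min(1,\mathcal R)\asymp
\begin{cases}
(\log d/n)^{3/8}, & D=1,\\
(\log d/n)^{1/4}\ \text{ up to a logarithmic factor}, & D=2,\\
\min\{1,(d^{2/3}\log d/n)^{1/4}\}, & D=3,\\
1, & D\ge4.
\end{cases}\tag{1.1}
$$

Our results differ from those of Liu et al. (2014) in three ways.

(1) The upper bounds need no margin. For $D\le2$, EC2 is consistent whenever $\log d/n\to0$, even if $\Sigma^*$ lies on the boundary of the constraint.

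(2) The lower bounds show that the exponents in (1.1) are exact, and that EC2 can select a large set of spurious correlations. The loss comes from the way the constraint is imposed, since shrinking a thresholded estimate toward a multiple of the identity enforces the same eigenvalue bound while at most doubling the spectral error (Choi et al., 2019, Theorem 2).

(3) The lower bounds persist when the margin is a small constant multiple of the thresholding error. Hence the sample size condition of Liu et al. is necessary up to a constant factor.

Section 2 fixes notation. Section 3 presents our two tools, Section 4 states the rates, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Notation and Background

The variables are indexed by $\{1,\dots,s\}^D$ with $s\ge2$, so $d=s^D$. We write $|j-k|$ for the $\ell_\infty$ distance. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\mathsf F}$ are the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For vectors, $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ depend only on $D$.

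For an integer $1\le b\le s$, define

$$\mathcal B(b,\delta):=\{\Sigma=\Sigma^T:\ \Sigma_{jj}=1,\ \ \Sigma_{jk}=0\text{ if }|j-k|>b,\ \ \Lambda_{\min}(\Sigma)\ge\delta\}.$$

Put $M:=b^D$ and $\ell:=s/b$. A matrix in this class has at most $3^DM$ nonzero entries in each row.

### 2.1. The EC2 Estimator

Let $S$ be the sample correlation matrix. For $\lambda>0$ and $0\le\tau\le1/2$, the EC2 estimator is

$$\widehat\Sigma:=\underset{\Sigma_{jj}=1,\ \Lambda_{\min}(\Sigma)\ge\tau}{\operatorname{argmin}}F(\Sigma),\qquad F(\Sigma):=\frac12\|S-\Sigma\|_{\mathsf F}^2+\lambda\sum_{j\ne k}|\Sigma_{jk}|.\tag{2.1}$$

We write $\Delta:=\widehat\Sigma-\Sigma^*$ and $E:=S-\Sigma^*$, and let $\Omega$ be the event that $\max_{j,k}|E_{jk}|\le\lambda/4$.

### 2.2. Soft-thresholding and the Eigenvalue Margin

Dropping the eigenvalue constraint in (2.1) gives the soft-thresholding estimator $\widehat\Sigma^{\rm STO}$. If $\Sigma^*\in\mathcal B(b,\tau)$ and $\Omega$ holds, it keeps every zero of $\Sigma^*$, so

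$$\|\widehat\Sigma^{\rm STO}-\Sigma^*\|_2\le\tfrac54\,3^DM\lambda.\tag{2.2}$$

When the margin exceeds the right side, $\widehat\Sigma^{\rm STO}$ is feasible and therefore equals $\widehat\Sigma$. This is the argument of Liu et al. (2014).

## 3. Our Approach

### 3.1. Localization of the Error

The first tool controls the error in each region of the lattice separately. Define

$$e_{jk}:=\Delta_{jk}^2+\lambda|\Delta_{jk}|,\qquad R:=b\lambda^{-1/2}.$$

**Lemma 3.1.** *Suppose that $\Sigma^*\in\mathcal B(b,\tau)$, $\lambda\le1$ and $\Omega$ holds. Then $\|\Delta\|_{\mathsf F}\le CM\lambda\ell^{D/2}$. Moreover, for every $t\ge R$ and every cube $Q$ of side at most $4t$,*

$$\sum_{j\in Q}\sum_ke_{jk}\le CM^2\lambda^2(t/b)^D,\tag{3.1}$$

$$\sum_{j\in Q}\ \sum_{k:\,|j-k|>t}e_{jk}\le CM^2\lambda\,(t/b)^{D-2}.\tag{3.2}$$

*Proof.* See Appendix A. □

The Frobenius bound is known (Liu et al., 2014, Theorem 4.3). The local bounds come from applying the IMS localization formula for Schrödinger operators (Cycon et al., 1987) to the multiplier of the eigenvalue constraint, with exponential weights as in Agmon (1982). The factor $t^{D-2}$ is the Dirichlet energy of a cutoff function at scale $t$. It stays bounded exactly when $D\le2$, which is also the threshold for recurrence of random walk.

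### 3.2. Approximate Dual Certificates

The second tool is a standard consequence of strong convexity. We use it in the manner of a primal-dual witness (Wainwright, 2009).

**Lemma 3.2.** *Let $\Gamma$ be feasible for (2.1), let $Z\succeq0$, and let $P$ be symmetric with zero diagonal. Suppose that for every $j\ne k$ there is a subgradient $\sigma_{jk}$ of $|\cdot|$ at $\Gamma_{jk}$ with*

$$\Gamma_{jk}-S_{jk}+\lambda\sigma_{jk}=Z_{jk}+P_{jk}.$$

*Then $\|\widehat\Sigma-\Gamma\|_{\mathsf F}^2\le2\langle Z,\Gamma-\tau I\rangle+\|P\|_{\mathsf F}^2$.*

*Proof.* See Appendix A. □

Informally, our lower bound works as follows. Thresholding deletes many weak correlations, and this violates the constraint slightly along one vector that is spread over a large box. The multiplier is approximately the outer product of that vector with itself, and EC2 thresholds the sum of $S$ and the multiplier. We make the vector larger on a small set $H$, so that the multiplier exceeds $\lambda$ only on $H\times H$. EC2 then repairs the violation by creating a spurious common factor on $H$.

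## 4. Statistical Properties

We use the following assumptions.

(A1) The observations are independent and identically distributed Gaussian vectors with correlation matrix $\Sigma^*$.

(A2) $\Sigma^*\in\mathcal B(b,\tau)$.

(A3) $\lambda\ge c_0\sqrt{\log d/n}$ and $M\lambda\le c_1$, where $c_0\ge1$ is a large universal constant and $c_1\le1/8$ is a small constant depending on $D$.

Under (A1), writing $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, we have

$$\|E_{jk}\|_{\psi_2}\le C/\sqrt n,\qquad|\mathbb EE_{jk}|\le C/n.\tag{4.1}$$

To see this, take the variances to be one, and let $\epsilon$ collect the errors of the three unbiased sample moments that define $S_{jk}$. The function $S_{jk}$ is bounded, and it is smooth near $\epsilon=0$. Hence $|E_{jk}|\le C\min(1,\|\epsilon\|)$, and $E_{jk}$ is linear in $\epsilon$ up to $O(\|\epsilon\|^2)$. Bernstein's inequality gives (4.1). A union bound and (A3) then give $\mathbb P(\Omega)\ge1-d^{-5}$.

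### 4.1. Asymptotic Results

Let $\mathcal R:=\sup_{\Sigma^*\in\mathcal B(b,\tau)}\mathbb E\|\widehat\Sigma-\Sigma^*\|_2$.

**Theorem 4.1.** *There is a constant $b_0=b_0(D)$ with the following property. Assume (A1), fix $b\ge b_0$, and let $d\ge n$ and $\lambda=c_0\sqrt{\log d/n}\to0$. Then, uniformly in $\tau\in[0,1/2]$ and with constants depending on $b$ and $D$:*

*(i) If $D=1$, then $\mathcal R\asymp(\log d/n)^{3/8}$.*

*(ii) If $D=2$, then $(\log d/n)^{1/4}\lesssim\mathcal R\lesssim(\log d/n)^{1/4}\log(n/\log d)$.*

*(iii) If $D=3$, then $\min(1,\mathcal R)\asymp\min\{1,(d^{2/3}\log d/n)^{1/4}\}$.*

*(iv) If $D\ge4$, then $\mathcal R\gtrsim1$.*

*Proof.* This follows from the next two theorems; see Appendix D. □

### 4.2. Non-asymptotic Results

We now allow any size of lattice and a growing range. Define

$$\psi(t):=\min\{\lambda t^{D/2},\ \lambda^{1/2}t^{D/2-1}\},\qquad\Psi:=\max_{1\le t\le\ell}\psi(t).$$

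Thus $\Psi=\min\{\lambda\ell^{D/2},\lambda^{1-D/4}\}$ for $D\le2$, and $\Psi=\psi(\ell)$ for $D\ge3$.

**Theorem 4.2.** *Under (A2) and (A3), on the event $\Omega$,*

$$\|\widehat\Sigma-\Sigma^*\|_2\le\begin{cases}CM\Psi,&D\ne2,\\ CM\Psi\log(1/\lambda),&D=2.\end{cases}$$

*Proof.* See Appendix B. □

This bound is deterministic. It applies to any symmetric pilot estimate $S$ with entrywise error at most $\lambda/4$.

**Theorem 4.3.** *There are constants $b_0$ and $c_2>0$, depending only on $D$, with the following property. Assume (A3) and $b\ge b_0$. For every $\tau\in[0,1/2]$ there exists $\Sigma^*\in\mathcal B(b,\tau+c_2M\lambda)$ such that, under (A1), with probability at least $1-2d^{-5}$,*

$$\|\widehat\Sigma-\Sigma^*\|_2\ge c\min(1,M\Psi).$$

*If $\min(1,M\Psi)\ge CM\lambda$, then on the same event some row of $\widehat\Sigma$ has at least $c\min(1,M\Psi)/\lambda$ nonzero entries where $\Sigma^*$ vanishes.*

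*Proof.* See Appendix C. □

For banded matrices with $d\ge b\lambda^{-1/2}$, the worst-case error is therefore of order $b\lambda^{3/4}$, and one row can contain order $b\lambda^{-1/4}$ false positives. On the same data, soft-thresholding has error $O(b\lambda)$ and no false positives.

**Remark 4.4.** By (2.2) and Theorem 4.3, the worst-case error passes from order $M\lambda$ to order at least $\min(1,M\Psi)$ as the margin falls from $CM\lambda$ to $c_2M\lambda$. Taking $\tau=c_2M\lambda$ shows that the condition $\tau\le\Lambda_{\min}(\Sigma^*)/2$ of Liu et al. does not suffice without their sample size condition. Taking $\tau=1/2$ shows that an accurate prior bound on the smallest eigenvalue can be harmful even when $\Sigma^*$ is far from singular.

**Remark 4.5.** Some lower bound on $b$ is needed in Theorem 4.3. If $D=b=1$, then on $\Omega$ soft-thresholding only reduces the magnitudes of the off-diagonal entries of a tridiagonal matrix. This cannot lower its smallest eigenvalue, so the constraint has no effect. Compare the results for trees in Guillot and Rajaratnam (2015).

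## 5. Conclusions

When its constraint is active, EC2 has a rate that depends on the geometry of the true correlations. It remains consistent in one and two dimensions, at rates slower than thresholding, and it can fail from three dimensions on.

Our bounds leave a logarithmic gap for $D=2$, and for $D\ge3$ they match only until the error reaches constant order. The constant $b_0$ in our proof is very large. The least favorable matrix depends on $\lambda$, so the lower bound does not cover cross-validated tuning.

## Appendix A: Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* The identity matrix is strictly feasible for (2.1). Hence there is a multiplier $Z\succeq0$ with

$$Z(\widehat\Sigma-\tau I)=0,\qquad Z_{jk}=\Delta_{jk}-E_{jk}+\lambda\sigma_{jk}\quad(j\ne k),$$

where $\sigma_{jk}$ is a subgradient of $|\cdot|$ at $\widehat\Sigma_{jk}$. Call $(j,k)$ *near* if $0<|j-k|\le b$ and *far* if $|j-k|>b$. On far pairs $\Delta_{jk}=\widehat\Sigma_{jk}$, so

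$$Z_{jk}\Delta_{jk}\ge e_{jk}/2.\tag{A.1}$$

On near pairs $|Z_{jk}-\Delta_{jk}|\le2\lambda$, which gives

$$Z_{jk}\Delta_{jk}-2\lambda|Z_{jk}|\ge e_{jk}/2-15\lambda^2,\qquad|Z_{jk}|\le e_{jk}/\lambda+2\lambda.\tag{A.2}$$

For a symmetric matrix $A$ and $\Phi=\operatorname{diag}(\phi_j)$, expanding the square yields the localization formula

$$\sum_j\phi_j^2(ZA)_{jj}=\langle Z,\Phi A\Phi\rangle+\frac12\sum_{j,k}(\phi_j-\phi_k)^2Z_{jk}A_{jk}.\tag{A.3}$$

The first term on the right is nonnegative when $A\succeq0$. Take $\phi_j=\exp(-|j-z|/t)$ with $z\in\mathbb R^D$. Then $\sum_j\phi_j^2\le Ct^D$, and on near pairs

$$(\phi_j-\phi_k)^2\le4(b/t)^2\phi_j^2\le4\lambda\phi_j^2.\tag{A.4}$$

First apply (A.3) with $A=\Sigma^*-\tau I$. Here $ZA=-Z\Delta$, and $A$ vanishes on far pairs and has entries bounded by one. Therefore

$$\sum_{j\ne k}\phi_j^2Z_{jk}\Delta_{jk}\le2\lambda\sum_{\rm near}\phi_j^2|Z_{jk}|.$$

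Combining this with (A.1) and (A.2), we obtain

$$\sum_{j,k}\phi_j^2e_{jk}\le CM\lambda^2\sum_j\phi_j^2.\tag{A.5}$$

Placing $z$ at the center of $Q$ proves (3.1). The same argument with $\phi\equiv1$ proves the Frobenius bound.

Next apply (A.3) with $A=\widehat\Sigma-\tau I$, for which the left side vanishes. Using (A.1) and $|\widehat\Sigma_{jk}|\le1$, and then (A.2), (A.4) and (A.5), we get

$$\frac12\sum_{\rm far}(\phi_j-\phi_k)^2e_{jk}\le\sum_{\rm near}(\phi_j-\phi_k)^2|Z_{jk}|\le C(b/t)^2M\lambda t^D.$$

If $|j-z|\le t/4$ and $|j-k|>t$, then the pair is far and $\phi_j-\phi_k\ge\exp(-1/4)-\exp(-3/4)$. Covering $Q$ by $8^D$ cubes of side $t/2$ proves (3.2). □

*Proof of Lemma 3.2.* The matrix $U=\widehat\Sigma-\Gamma$ has zero diagonal. Strong convexity and the optimality of $\widehat\Sigma$ give

$$F(\widehat\Sigma)\ge F(\Gamma)+\langle Z+P,U\rangle+\tfrac12\|U\|_{\mathsf F}^2,\qquad F(\Gamma)\ge F(\widehat\Sigma)+\tfrac12\|U\|_{\mathsf F}^2.$$

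Add these inequalities. The claim follows because $-\langle Z,U\rangle\le\langle Z,\Gamma-\tau I\rangle$ and $-2\langle P,U\rangle\le\|P\|_{\mathsf F}^2+\|U\|_{\mathsf F}^2$. □

## Appendix B: Proof of Theorem 4.2

*Proof.* If $\ell\le\lambda^{-1/2}$, the Frobenius bound suffices. Assume from now on that $\ell>\lambda^{-1/2}$.

Suppose that a matrix $A$ is supported on $|j-k|\le2t$, and partition the lattice into cubes $Q$ of side $t$. Each row block $A_{Q,\cdot}$ involves columns from at most $5^D$ cubes, so $\|A\|_2\le C\max_Q\|A_{Q,\cdot}\|_{\mathsf F}$. By Lemma 3.1, the part of $\Delta$ with $|j-k|\le R$ has norm at most $CM\lambda^{1-D/4}$. For $t\ge R$, the part with $t<|j-k|\le2t$ has norm at most $CM\lambda^{1/2}(t/b)^{D/2-1}$. Summing over $t=2^iR<s$ proves the theorem when $D\ne2$.

For $D=2$ this sum would lose a factor $\log d$, so we treat the pairs with $|j-k|>R$ differently.

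**Step 1. Three dyadic grids.** We use shifted grids as in Chan (1998). Choose $K$ with $2^K>3s$. For $\alpha\in\{0,1,2\}$, grid $\alpha$ consists of the square $[0,2^K)^2-\alpha2^K(1,1)/3$ and its dyadic subsquares down to side one. At side $2^i$, parallel lines from different grids are at least $2^i/3$ apart.

Given $j,k$, let $2^i$ be the least power of two exceeding $3|j-k|$. At this side length, each coordinate separates $j$ from $k$ in at most one grid. Assign the pair to a grid in which they are not separated. Every square of that grid containing exactly one of $j,k$ then has side at most $3|j-k|$.

Fix a grid. Let $W_{jk}=|\Delta_{jk}|$ on the pairs with $|j-k|>R$ assigned to it, and let $W_{jk}=0$ otherwise. For a square $Q$ of this grid, (3.2) with $t=\max\{R,\operatorname{side}(Q)/4\}$ gives

$$\sum_{j\in Q,\,k\notin Q}W_{jk}^2\le CM^2\lambda,\qquad\sum_{j\in Q,\,k\notin Q}W_{jk}\le CM^2.\tag{B.1}$$

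In particular, the row sums of $W$ are at most $CM^2$. It suffices to bound $u^TWu$ for unit vectors $u\ge0$.

**Step 2. Comparable coordinates.** Pairs with $\min(u_j,u_k)\le\lambda^2\max(u_j,u_k)$ contribute at most $CM^2\lambda^2\le CM\lambda$. Every other pair lies inside one of the sets $A_i=\{j:\lambda^{2i+4}<u_j\le\lambda^{2i}\}$, $i\ge0$. Each index belongs to at most two of these sets.

**Step 3. Recursive splitting.** Let $A\subseteq A_i$ with $|A|\ge2$. The smallest square containing more than half of $A$ has a child $Q$ with $|A|/8\le|A\cap Q|\le|A|/2$. Split $A$ into $A\cap Q$ and $A\setminus Q$. Since $\max_{j\in A}u_j^2\le\lambda^{-8}\|u_A\|^2/|A|$ and $M\le1/\lambda$, the two bounds in (B.1) show that the pairs separated by this split contribute at most

$$CM\sqrt\lambda\,\min\{1,\lambda^{-10}/|A|\}\,\|u_A\|^2.$$

Start from $A_i$ and split down to singletons. The sets containing a given index shrink by a factor of at most $7/8$ at each step, so the minima above sum to at most $C\log(1/\lambda)$ along them. Summing over indices and over $i$ gives $u^TWu\le CM\sqrt\lambda\log(1/\lambda)$. □

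## Appendix C: Proof of Theorem 4.3

*Proof.* Fix the constants

$$a=\frac1{256D},\qquad\eta=\sqrt{a/12},\qquad\beta=400(2D+1),\qquad h=256(\beta+1)+1.$$

A *cell* is a cube of side $\lfloor b/(h+1)\rfloor$, and $p$ denotes the number of variables in a cell. Choose $b_0$ and $c_2$ so that $p\ge2^{13}$ and $c_2M\le p\le M$. We will choose a small $\gamma\in(0,1)$ and then a small $c_1\le\gamma^4$, both depending only on $D$. The constants $C$ in Steps 2–7 do not depend on these two choices.

**Step 1. The scale.** Let $r_*=\min(\ell,\lambda^{-1/2})$ if $D\le2$, and $r_*=\ell$ otherwise. Then $\psi$ increases on $[1,r_*]$ from $\lambda$ to $\Psi$. Let $r$ be the largest integer in this interval with $M\psi(r)\le\gamma$. Since $\psi(t)/t^{D/2}$ is nonincreasing,

$$M\psi(r)\ge2^{-D/2}\min(\gamma,M\Psi).\tag{C.1}$$

Suppose first that $\psi(r)\le\lambda/\gamma$. Let $\Sigma^*$ have correlation $1/4$ between the variables of one cube of side $b$, and no other correlations. Its smallest eigenvalue is $3/4$. On $\Omega$, the thresholding errors lie in $[-5\lambda/4,-3\lambda/4]$ on these pairs and vanish elsewhere. Thus $\widehat\Sigma=\widehat\Sigma^{\rm STO}$ and $\|\Delta\|_2\ge3\lambda(M-1)/4$. By (C.1), this proves the first claim, and the hypothesis of the second claim fails if its constant is large enough.

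From now on assume $\psi(r)>\lambda/\gamma$, and set

$$N=r^D,\qquad\omega=\min(\lambda,r^{-2}),\qquad m=\lfloor\eta\psi(r)/\lambda\rfloor,\qquad\mu=\lambda m^2/N.$$

Since $\psi(r)^2=\lambda N\omega$, for small $\gamma$ we have

$$N>\gamma^{-2},\qquad r>2h,\qquad\eta/(2\gamma)\le m\le N,\qquad\eta^2\omega/4\le\mu\le\eta^2\omega.\tag{C.2}$$

**Step 2. The grid of cells.** Place $N$ cells in a box, indexed by $x\in\{1,\dots,r\}^D$. Write $x\sim y$ for nearest neighbors. Let $L$ be the Laplacian of this grid graph, with pseudoinverse $L^+$, and put

$$\mathcal E(g)=g^TLg=\sum_{\{x,y\}:\,x\sim y}(g_x-g_y)^2,\qquad G=\operatorname{tr}(L^+)/N.$$

The eigenvalues of $L$ are $\nu_\theta=4\sum_i\sin^2(\pi\theta_i/2r)\ge4\|\theta\|^2/r^2$ for $\theta\in\{0,\dots,r-1\}^D$. Its orthonormal eigenvectors $f_\theta$ are products of cosines, and $|f_\theta(x)-f_\theta(y)|^2\le2^D\nu_\theta/N$ when $x\sim y$. Hence $G$ is at most $Cr$, $C\log(2r)$ and $C$ for $D=1$, $D=2$ and $D\ge3$ respectively. Writing $\bar g$ for the mean of $g$, we also obtain

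$$\|g\|^2\le N\bar g^2+\tfrac14r^2\mathcal E(g),\qquad\|L^+(\mathbf 1_x-\mathbf 1_y)\|^2\le2^DG\quad(x\sim y).\tag{C.3}$$

Let $H$ be a uniformly random set of $m$ cells, and let $z=\mathbf 1_H/m-\mathbf 1/N$. Then $\mathbb Ezz^T\preceq I/(mN)$, so some choice of $H$ has $z^TL^+z\le G/m$. Fix this choice. By the Cauchy–Schwarz inequality, the mean $\bar g_H$ over $H$ satisfies

$$(\bar g_H-\bar g)^2\le G\,\mathcal E(g)/m\quad\text{for all }g.\tag{C.4}$$

We will also need

$$\psi(r)G+\frac{(p+G)\lambda^2}{\omega}+\frac{\lambda}{\omega\sqrt N}\le C\gamma.\tag{C.5}$$

The first term is at most $C\lambda r^{3/2}\le C\lambda^{1/4}$ for $D\le2$, and at most $C\psi(r)$ for $D\ge3$. If $\omega=\lambda$, the other two terms sum to at most $c_1+\psi(r)G+\gamma$. If $\omega<\lambda$, then $D\ge3$ and $\lambda r\le\psi(r)^2$, so they sum to at most $CM\psi(r)^4+\psi(r)^2$. This proves (C.5).

**Step 3. The construction.** Let $v_x=2$ on $H$ and $v_x=1/4$ elsewhere, and let $V=\operatorname{diag}(v)$. Define

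$$Y^0=aV^{-1}LV^{-1},\qquad Y=Y^0-11\mu V^{-2}+3\lambda\mathbf 1_H\mathbf 1_H^T.$$

We have $Y^0_{xx}\in[2^{-10},2^{-3}]$, and $Y^0_{xy}\le-a/4$ when $x\sim y$. All entries of $Y-Y^0$ are at most $179\lambda$ in absolute value.

Let $J_p$ be the $p\times p$ matrix of ones. We lift a matrix from cells to variables by

$$\mathcal K(Y)=Y\otimes J_p+\operatorname{diag}(\kappa_x)\otimes(I_p-J_p/p),\qquad\kappa_x=\frac{p}{p-1}(1-\tau-Y_{xx}).$$

The lift has diagonal $1-\tau$, and $\kappa_x\ge1/4$ for both $Y$ and $Y^0$. Every vector on the box can be written as $u=(Vg)\otimes\mathbf 1_p+w$, where $w$ sums to zero on each cell. Then

$$u^T\mathcal K(Y)u=p^2(Vg)^TY(Vg)+\sum_x\kappa_x\|w_x\|^2,\qquad\|u\|^2\le4p\|g\|^2+\|w\|^2.\tag{C.6}$$

Put $A=\mathcal K(Y)$ and $Z=\lambda(vv^T)\otimes J_p$. Call a pair of distinct variables *short* if their cells are equal or adjacent. Call it *medium* if it is not short and their cells satisfy $|x-y|\le h$. Call all other pairs *long*. The bounds above and $p\ge2^{13}$ give $|A_{jk}|\ge c>\lambda$ on short pairs.

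Define $\Sigma^*$ to have unit diagonal and

$$\Sigma^*_{jk}=\begin{cases}A_{jk}+\lambda\operatorname{sign}(A_{jk})-Z_{jk}&\text{on short pairs},\\ \lambda/4&\text{on medium pairs},\\ 0&\text{on long pairs}.\end{cases}$$

Short and medium pairs have $|j-k|\le b$. Variables outside the box are uncorrelated with all others, and we extend $Z$ to them by zero.

**Step 4. The margin of $\Sigma^*$.** Let $T$ be the adjacency matrix of the medium pairs of cells. On the box,

$$\Sigma^*-\tau I=\mathcal K(Y^0)+\tfrac\lambda4\,T\otimes J_p+B.$$

Here $B$ is supported on short pairs and $|B_{jk}|\le400\lambda$, so $\|B\|_2\le\beta p\lambda$. Each cell has at least $h-1$ medium partners, and each medium pair is joined by a grid path of length at most $Dh$. Using $2g_xg_y=g_x^2+g_y^2-(g_x-g_y)^2$, we find

$$(Vg)^TT(Vg)\ge\tfrac{h-1}{16}\|g\|^2-C\mathcal E(g).$$

For small $c_1$, (C.6) therefore gives

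$$u^T(\Sigma^*-\tau I)u\ge4(\beta+1)p^2\lambda\|g\|^2+\tfrac14\|w\|^2-\beta p\lambda\|u\|^2\ge p\lambda\|u\|^2.$$

Thus $\Sigma^*\in\mathcal B(b,\tau+c_2M\lambda)$.

**Step 5. Positivity of $Y$.** By definition,

$$(Vg)^TY(Vg)=a\mathcal E(g)-11\mu\|g\|^2+12\mu N\bar g_H^2.$$

In particular $v^TYv=\mu N$. From $\bar g^2\le\frac{24}{23}\bar g_H^2+24(\bar g-\bar g_H)^2$, (C.3) and (C.4), we get

$$\tfrac{23}2\mu\|g\|^2\le12\mu N\bar g_H^2+(276\lambda mG+3\mu r^2)\,\mathcal E(g).$$

Each term in the parentheses is at most $a/4$, by (C.5) and (C.2) respectively. Hence

$$(Vg)^TY(Vg)\ge\tfrac a2\mathcal E(g)+\tfrac\mu2\|g\|^2.\tag{C.7}$$

**Step 6. The sampling noise.** The quantity $\mu$ may be much smaller than the entrywise noise, so we need cancellation. Let $E^\circ$ be the restriction of $E$ to short pairs, and define

$$W_{xy}=v_xv_y\,p^{-2}\sum_{j\in x,\ k\in y}E^\circ_{jk},\qquad\xi=W\mathbf 1-\mathbb EW\mathbf 1.$$

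By (4.1), $\|\xi_x\|_{\psi_2}\le C/\sqrt n$ and $|\mathbb E(W\mathbf 1)_x|\le C\lambda^2$. The variable $\xi_x$ depends only on the data in cell $x$ and its neighbors. Since uncorrelated groups of Gaussian variables are independent, the $\xi_x$ within each residue class modulo $h+3$ are mutually independent. It follows that $\|f^T\xi\|_{\psi_2}\le C\|f\|/\sqrt n$ for every fixed vector $f$.

Let $\zeta=L^+\xi$. By (C.3) and a union bound, with probability at least $1-d^{-5}$,

$$|\bar\xi|\le C\lambda/\sqrt N,\qquad\max_{x\sim y}|\zeta_x-\zeta_y|\le C\lambda\sqrt G.$$

We work on the intersection of this event with $\Omega$, where also $|W_{xy}|\le\lambda$. Since $\xi=\bar\xi\mathbf 1+L\zeta$,

$$g^TWg=\sum_x\big(\mathbb E(W\mathbf 1)_x+\bar\xi\big)g_x^2+\sum_{\{x,y\}:\,x\sim y}\Big[(\zeta_x-\zeta_y)(g_x^2-g_y^2)-W_{xy}(g_x-g_y)^2\Big].$$

The Cauchy–Schwarz inequality, (C.2) and (C.5) now give, for all $g$,

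$$|g^TWg|\le C\Big(\lambda^2+\frac\lambda{\sqrt N}\Big)\|g\|^2+C\lambda\sqrt{G\mathcal E(g)}\,\|g\|+\lambda\mathcal E(g)\le\tfrac a2\mathcal E(g)+\tfrac\mu4\|g\|^2.\tag{C.8}$$

Moreover $\|E^\circ\|_2\le Cp\lambda$. Bounding the terms that involve $w$, we obtain

$$u^TE^\circ u\ge p^2\big(g^TWg-Cp\lambda^2\|g\|^2\big)-\tfrac14\|w\|^2,\tag{C.9}$$

and $Cp\lambda^2\le\mu/4$ by (C.2) and (C.5).

**Step 7. The certificate.** Let $\Gamma=\tau I+A+E^\circ$ on the box, extended by the identity. It has unit diagonal, and (C.6)–(C.9) show that $\Gamma\succeq\tau I$. Taking $g=\mathbf 1$ and $w=0$ gives

$$\langle Z,\Gamma-\tau I\rangle=\lambda p^2(v^TYv+\mathbf 1^TW\mathbf 1)\le\tfrac54(\lambda pm)^2.$$

Let $\widetilde H$ be the set of $pm$ variables in the cells of $H$. We compute the residual $P$ of Lemma 3.2 in three cases.

- On short pairs, $\Gamma_{jk}$ has the sign of $A_{jk}$. The definition of $\Sigma^*$ gives $P_{jk}=0$.
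- On the other pairs inside $\widetilde H$, we have $\Gamma_{jk}=3\lambda$ and $Z_{jk}=4\lambda$. Hence $|P_{jk}|=|S_{jk}|\le\lambda/2$.
- On all remaining pairs, $\Gamma_{jk}=0$, $|Z_{jk}|\le\lambda/2$ and $|S_{jk}|\le\lambda/2$. A suitable subgradient gives $P_{jk}=0$.

Lemma 3.2 yields

$$\|\widehat\Sigma-\Gamma\|_{\mathsf F}\le2\lambda pm.\tag{C.10}$$

For all distinct $j,k\in\widetilde H$, whether the pair is short, medium or long, $\Gamma_{jk}-\Sigma^*_{jk}\ge11\lambda/4$. Testing $\Delta$ against the normalized indicator of $\widetilde H$ gives

$$\|\Delta\|_2\ge\tfrac{11}4\lambda(pm-1)-2\lambda pm\ge\tfrac12\lambda pm\ge cM\psi(r).$$

Together with (C.1), this proves the first claim.

Finally, $\widetilde H$ contains at least $p^2m\{m-(2h+1)^D\}$ ordered long pairs, on which $\Sigma^*_{jk}=0$ and $\Gamma_{jk}=3\lambda$. By (C.10), $\widehat\Sigma$ vanishes on at most $\frac49(pm)^2$ of them. Since $m\ge\eta/(2\gamma)$ is large, at least $(pm)^2/2$ of these entries are nonzero. Some row therefore contains at least $pm/2$ of them, which proves the second claim. □

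## Appendix D: Proof of Theorem 4.1

*Proof.* Assumption (A3) holds for large $n$. Both $\widehat\Sigma$ and $\Sigma^*$ are correlation matrices, so $\|\Delta\|_2\le d$, and the complement of $\Omega$ contributes at most $d^{-4}\le n^{-4}$ to the risk. By Theorems 4.2 and 4.3, it remains to evaluate $\Psi$.

If $D\le3$, then $\ell\ge n^{1/3}/b\ge\lambda^{-1/2}$ for large $n$. Hence $\Psi$ is of order $\lambda^{3/4}$, $\lambda^{1/2}$ and $\lambda^{1/2}d^{1/6}$ for $D=1,2,3$ respectively. If $D\ge4$, then $\Psi\gtrsim\min\{\lambda d^{1/2},\lambda^{1/2}d^{1/4}\}\gtrsim1$, because $d\ge n$. Substituting $\lambda=c_0\sqrt{\log d/n}$ gives (i)–(iv). □
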